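# Global Convergence of Min-Max Particle Flows to Optimal Transport Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conger, Hoffmann, Baptista and Mazumdar proposed computing optimal transport plans by moving pairs of particles down the gradient of a KL-penalized cost while the penalty weight rises. We prove that this method converges globally when the marginals are estimated with a Gaussian kernel and the weight is capped. The result holds for the quadratic cost, in every dimension, for every timescale ratio, and from almost every initial configuration. The limiting cost and marginals have error $O(N^{-\kappa/(d+5)})$, where $N$ is the number of particles and $\kappa$ is universal. The input measures may be multimodal. With additive noise, polynomially many gradient steps suffice from every initial configuration. The energy is not displacement convex, and neither the exceptional null set nor the cap can be removed.

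## 1 Introduction

An optimal transport plan between probability measures $\mu$ and $\nu$ on $\mathbb R^d$ minimizes $\int c\,d\rho$ among their couplings. We take $c(x,y)=\frac12|x-y|^2$. Conger, Hoffmann, Baptista and Mazumdar [1] compute this plan by descent in $\rho$ and ascent in $\Lambda$ on

$$E(\rho,\Lambda)=\int c\,d\rho+\Lambda\big(\mathrm{KL}(\rho_1|\mu)+\mathrm{KL}(\rho_2|\nu)\big),$$

where $\rho_1,\rho_2$ are the marginals of $\rho$. In computations, $\rho$ consists of $N$ pairs $(x_i,y_i)$. The basic question is whether these particles find the optimal plan. The penalty does not distinguish the $N!$ ways of pairing the $x_i$ with the $y_i$, and a pairing can change only through local motion.

Liu, Sun and Zha [2] introduced the flow with fixed $\Lambda$. They observed numerically that the particles approach the minimizer $b[\Lambda]$ of $E(\cdot,\Lambda)$. They left open both a proof and an estimate of the distance from $b[\Lambda]$ to the optimal plan. The long-time analysis in [1] replaces $\rho$ by $b[\Lambda]$ at each instant, and convergence to $b[\Lambda]$ is deduced there from displacement convexity. That convexity claim is incorrect (Section 2.3), so another mechanism is needed.

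For related flows on couplings, the known guarantees are local or rely on extra structure. The Angenent–Haker–Tannenbaum flow converges from data near the optimal map [3]. With an entropy term, mean-field flows converge to the entropic plan [4, 5, 6], while without it they have suboptimal stationary points [6]. The flow in [7] converges globally, but it is constrained to gradients of convex functions.

Kernel smoothing of the entropy is the blob method [8]. For the smoothed KL divergence, [9] proves a descent lemma, and for blob-penalized transport, [10] proves convergence of global minimizers. The global optimality results for particles in [11, 12, 13] rely on adjustable weights or homogeneity, which are absent here. Our use of second-order conditions is closest in spirit to [14], where local minimizers of the Coulomb discrepancy are tested against a diffusion.

**Contributions:** We give what is, to our knowledge, the first global convergence theorem for this particle method. From almost every initial configuration and for every timescale ratio, the noiseless flow with cap $\bar\Lambda$ converges to a coupling whose cost and marginals have error $O(1/\bar\Lambda)$ (Theorem 3.10). This order is sharp, and $\bar\Lambda$ may be a power of $N$. For strongly log-concave inputs, the same bound holds for the plan itself. For a fixed cap, the limits approach $b[\bar\Lambda]$ as the discretization is refined (Theorem 3.9). This answers both questions from [2] for the variational form of their scheme. Section 4 gives a polynomial iteration bound and shows that the cap is necessary.

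The proof starts from the condition that moving a single particle cannot lower the energy to second order. This makes a certain potential nearly convex at the particles, but says nothing about the space between them. We show that the main error in passing to local averages is a Fisher information with a favorable sign, which yields a globally convex potential. A backward heat estimate then shows that the particles lie near the graph of its gradient.

## 2 Problem Setup

### 2.1 Notation

We write $\mathcal W$ for the Wasserstein-2 distance, $\rho^*$ for the optimal plan and $c^*$ for its cost. Measures are identified with their densities, and $\|\cdot\|_1$ is the $L^1$ or total variation norm. Let $\eta_s$ be the density of $\mathcal N(0,sI)$ and let $P_sm=\eta_s*m$. For a bandwidth $h>0$, set $\varepsilon=h^2$, $\eta=\eta_\varepsilon$ and $P=P_\varepsilon$.

### 2.2 Particle Min-Max Flow

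A configuration $\mathbf z=(z_i)_{i=1}^N$, with $z_i=(x_i,y_i)$, has empirical measure $\rho=\frac1N\sum_i\delta_{z_i}$. Define

$$E_N(\mathbf z,\Lambda)=\int c\,d\rho+\Lambda V_N(\mathbf z),\qquad V_N(\mathbf z)=\mathrm{KL}_\tau(P\rho_1|\mu)+\mathrm{KL}_\tau(P\rho_2|\nu),$$

where

$$\mathrm{KL}_\tau(a|\mu)=(1+\tau)\,\mathrm{KL}\Big(\frac{a+\tau\mu}{1+\tau}\,\Big|\,\mu\Big).$$

The floor $\tau\ge0$ may be arbitrarily small. Its only role is to make $E_N$ analytic when $\tau>0$. For a timescale ratio $\beta>0$ and a cap $\bar\Lambda$, the flow is

$$\dot z_i=-\frac N\beta\nabla_{z_i}E_N(\mathbf z,\Lambda),\qquad \dot\Lambda=V_N(\mathbf z)\,\mathbf 1_{\{\Lambda<\bar\Lambda\}}.\tag{2.1}$$

**Definition 2.1 (Stability).** A configuration is *stable* for $\Lambda$ if, for every $i$,

$$N|\nabla_{z_i}E_N(\mathbf z,\Lambda)|\le h,\qquad N\nabla^2_{z_iz_i}E_N(\mathbf z,\Lambda)\succeq-hI.$$

Every critical point with positive semidefinite Hessian is stable.

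### 2.3 Failure of Displacement Convexity

Let $\mu=\nu=\mathcal N(0,I)$, and let $\rho$ be the law of $(X,-X)$ with $X\sim\mathcal N(0,sI)$. On its support, the Wasserstein gradient of $E(\cdot,\Lambda)$ is $(2+\Lambda-\Lambda/s)(x,y)$. This vanishes for $s=\Lambda/(\Lambda+2)$. Thus $\rho$ is stationary with positive energy, although the diagonal coupling has energy zero.

This contradicts [1, Theorems 3.2 and 3.3]. The gap is in Lemma 3.1 there: an optimal coupling of two joint laws need not project to an optimal coupling of their marginals.

For the same inputs, symmetry makes $\{y_i=-x_i\text{ for all }i\}$ invariant under (2.1). Any convergence theorem must therefore exclude some initial configurations.

## 3 Results

**Assumption 1 (Inputs).** We have $\mu=e^{-U_1}$ and $\nu=e^{-U_2}$. Each $U_k\in C^3(\mathbb R^d)$ has bounded second and third derivatives, and differs by a bounded function from a strongly convex function $\bar U_k$.

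**Assumption 2 (Scaling).** With $\kappa=1/280$,

$$0<h\le h_0,\qquad N\ge h^{-d-5},\qquad 0\le\tau\le N^{-6},\qquad 1\le\bar\Lambda\le h^{-\kappa}.$$

Both assumptions are in force from now on. The small constant $h_0$ and the constants $C$ depend only on $d,\mu,\nu$ and any indicated subscripts.

Assumption 1 allows any finite number of modes. It gives, for some $\lambda>0$ and every probability density $a$,

$$x\cdot\nabla U_1(x)\ge\lambda|x|^2-C,\tag{3.1}$$

$$\mathcal W(a,\mu)^2\le C\,\mathrm{KL}(a|\mu)\le C'\int a\,|\nabla\log(a/\mu)|^2,\tag{3.2}$$

and likewise for $\nu$. For (3.1), use $\partial_eU_1(x)\ge\bar U_1(x)-\bar U_1(x-e)-C$ with $e=x/|x|$. The inequalities (3.2) follow from the Bakry–Émery, Holley–Stroock and Otto–Villani theorems [15].

In Sections 3.1–3.4 we fix $1\le\Lambda\le h^{-\kappa}$ and a configuration that is stable for $\Lambda$. We work with the first marginal, the second being symmetric. Write

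$$\sigma=\rho_1,\quad U=U_1,\quad a=P\sigma,\quad w=\nabla\log a,\quad \Phi=P\log a,\quad g=\log(a/\mu),$$

so that $Pg=\Phi+PU$. Since $a$ is a finite Gaussian mixture, the integrations by parts below have no boundary terms.

### 3.1 Gaussian Smoothing

Let $X\sim\sigma$ and $G\sim\mathcal N(0,I)$ be independent, and set $X_h=X+hG\sim a$. A *weight* is a positive function whose logarithm is $1/h$-Lipschitz.

**Lemma 3.1.** We have

$$\mathbb E[G\,|\,X_h]=-h\,w(X_h),\qquad \mathbb E[G\otimes G\,|\,X_h]=I+h^2\frac{\nabla^2a}{a}(X_h).\tag{3.3}$$

For every weight $q$, the integrals $\int q\,d\sigma$ and $\int qa$ are comparable, and for $k,p\ge1$,

$$\int qa\,\Big|\frac{h^k\nabla^ka}{a}\Big|^p\le C_{k,p}\int qa.\tag{3.4}$$

*Proof.* Differentiating the kernel gives $h^k(\nabla^ka/a)(X_h)=\mathbb E[H_k(G)\,|\,X_h]$ for a polynomial tensor $H_k$, with $H_1=-G$ and $H_2=G\otimes G-I$. Apply Jensen's inequality and the bound $e^{-|G|}\le q(X_h)/q(X)\le e^{|G|}$. ∎

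The next lemma is the classical logarithmic convexity estimate for analytic semigroups [16].

**Lemma 3.2 (Backward heat estimate).** Let $0<s<T$ and $0<\theta<s/T$. Every finite vector measure $m$ satisfies

$$\|P_sm\|_1\le C_{\theta,s/T}\,\|m\|_1^{1-\theta}\,\|P_Tm\|_1^\theta.$$

*Proof.* Rescale to $T=1$ and put $\delta=s-\theta$. For $\operatorname{Re}\zeta>0$, we have $\|\eta_\zeta\|_1=(|\zeta|/\operatorname{Re}\zeta)^{d/2}$. The holomorphic $L^1$-valued function $\zeta^{-d/2}P_\zeta m$ is therefore bounded by $\delta^{-d/2}\|m\|_1$ on the strip $\delta\le\operatorname{Re}\zeta\le1+\delta$. On the right edge it is bounded by $\delta^{-d/2}\|P_1m\|_1$, because $P_\zeta=P_{\zeta-1}P_1$. Apply the three-lines theorem at $\zeta=s$. ∎

### 3.2 Bounds for Stable Configurations

**Lemma 3.3 (Forces).** For every $i$,

$$|x_i-y_i+\Lambda\nabla Pg(x_i)|\le2h,\tag{3.5}$$

$$\nabla^2Pg(x_i)\succeq-(\Lambda^{-1}+2h+\gamma_i)I,\qquad \gamma_i:=\frac1N\int\frac{|\nabla\eta(u-x_i)|^2}{a(u)}\,du.\tag{3.6}$$

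Moreover $\gamma_i\le d/h^2$, and for every weight $q$,

$$\frac1N\sum_iq(x_i)\gamma_i\le Ch^3\int q.\tag{3.7}$$

*Proof.* With $g_\tau=\log(a/\mu+\tau)$, differentiation gives

$$N\nabla_{x_i}E_N=x_i-y_i+\Lambda\nabla Pg_\tau(x_i),$$

$$N\nabla^2_{x_ix_i}E_N=I+\Lambda\nabla^2Pg_\tau(x_i)+\frac\Lambda N\int\frac{(\nabla\eta\otimes\nabla\eta)(u-x_i)}{a(u)+\tau\mu(u)}\,du.$$

We have $\nabla g-\nabla g_\tau=\vartheta(w+\nabla U)$, where $\vartheta=\tau\mu/(a+\tau\mu)$. Since $\vartheta\le1$ and $a\vartheta\le\tau\mu$, Cauchy–Schwarz and (3.4) give

$$\int a|\nabla g-\nabla g_\tau|^2\le C\tau^{1/2}h^{-2}.$$

Also $\eta(\cdot-x_i)\le Na$. Hence the gradient and Hessian of $P(g-g_\tau)$ at $x_i$ are at most $CN^{1/2}\tau^{1/4}h^{-2}\le Ch^4$. This proves (3.5) and (3.6).

The bound $\eta(\cdot-x_i)\le Na$ also gives $\gamma_i\le d/h^2$. Finally,

$$q(x)|\nabla\eta(u-x)|^2\le Ch^{-d-2}q(u)\,\eta(u-x),$$

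so the left side of (3.7) is at most $C(Nh^{d+2})^{-1}\int q$. ∎

**Lemma 3.4 (Moments and Fisher information).** For every $p\ge4$, we have $M_p:=\int(|x|^p+|y|^p)\,d\rho\le C_p$. Moreover,

$$\int a|w|^2\le C,\qquad\int|\nabla^2\Phi|\,d\sigma\le C.\tag{3.8}$$

*Proof.* Let $\zeta(x)=|x|^{p-2}x$. Then

$$\int\zeta\cdot\nabla\Phi\,d\sigma=-\mathbb E\operatorname{div}\zeta(X_h)+\mathbb E\big[(\zeta(X)-\zeta(X_h))\cdot w(X_h)\big]\ge-C_p(1+M_p)^{1-2/p}.$$

Here we used $|\zeta(X)-\zeta(X_h)|\le C_ph|G|(|X|+|G|)^{p-2}$, Hölder's inequality and (3.4). By (3.1), $\zeta\cdot\nabla PU\ge\frac\lambda2|x|^p-C_p$.

Test the force in (3.5) against $\zeta(x_i)$, test its counterpart against $\zeta(y_i)$, and average over $i$. Since $(x-y)\cdot(\zeta(x)-\zeta(y))\ge0$, we obtain $M_p\le C_p(1+M_p)^{1-1/p}$. This bounds the moments.

Next apply (3.7) with $q=e^{-|x|/R}$ and $R=h^{-1/d}$. For particles outside $B_R$, use $\gamma_i\le d/h^2$ and the bound on $M_{4d}$. Together these give $\frac1N\sum_i\gamma_i\le Ch^2$.

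By (3.6), the matrices $\nabla^2\Phi(x_i)+(C+\gamma_i)I$ are positive semidefinite. Taking traces and using $\int\Delta\Phi\,d\sigma=-\int a|w|^2$ proves both bounds in (3.8). ∎

### 3.3 Convexity at an Intermediate Scale

Set $r=h^{1/7}$, and let $q_0$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2/r^2})$. It satisfies $|\nabla q_0|\le q_0/r$ and $|\nabla^2q_0|\le Cq_0/r^2$. Define

$$\bar a=q_0*a,\qquad\bar w=\nabla\log\bar a,\qquad\bar g=\log(\bar a/\mu).$$

Then $|\bar w|\le1/r$ and $|\nabla\bar w|\le C/r^2$.

**Proposition 3.5 (Convex potential).** For a suitable constant $C_1$, the function

$$\varphi(x)=\tfrac12(1+C_1\Lambda\sqrt r)|x|^2+\Lambda\max\{\bar g(x),\ \bar U_1(x)+\log h\}\tag{3.9}$$

is convex on $\mathbb R^d$. The maximum equals $\bar g$ on an open set $\mathcal G$ with $\sigma(\mathcal G^c)\le C\sqrt h$.

*Proof.* Fix a unit vector $e$ and a point $x_0$ with $A:=\bar a(x_0)\ge h^2$. Put

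$$q=q_0(\cdot-x_0),\qquad J=\int qa|w|^2,\qquad K=\int q\,\frac{|h^2\nabla^2a|^2}{a}.$$

By (3.4), $K\le CA$. We also have

$$\int q\frac{(\partial_{jk}a)^2}{a}=-\int a\,w_j\,\partial_k\Big(q\frac{\partial_{jk}a}{a}\Big).$$

Expanding the derivative and using Cauchy–Schwarz and (3.4) gives the second bound

$$K\le Ch\sqrt{AJ}.\tag{3.10}$$

Gaussian integration by parts gives $\int q\,\partial_{ee}\Phi\,d\sigma=h^{-1}\mathbb E[q(X)G_e\,w_e(X_h)]$, where the subscript denotes the component along $e$. Insert the Taylor expansion

$$q(X)=q(X_h)-hG\cdot\nabla q(X_h)+O\big(h^2r^{-2}|G|^2e^{|G|}q(X_h)\big)$$

and condition on $X_h$ using (3.3). The first two terms contribute

$$-\int qa\,w_e^2-\int\partial_eq\,\partial_ea-h^2\int(\nabla q\cdot\nabla\partial_ea)\,w_e.$$

Consequently,

$$\int q\,\partial_{ee}\Phi\,d\sigma=\partial_{ee}\bar a(x_0)-\int qa\,w_e^2+\mathcal E,\qquad|\mathcal E|\le\frac Cr\sqrt{JK}+\frac{Ch}{r^2}\sqrt{AJ}.\tag{3.11}$$

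We bound the left side from below using stability. We have $\int q\,d\sigma=A(1+O(h/r))$. Within distance $\sqrt r$ of $x_0$, we have $|\nabla^2PU-\nabla^2U(x_0)|\le C\sqrt r$. Farther away, $q\le Ch^3\le ChA$. Thus (3.6) and (3.7) give

$$\int q\,\partial_{ee}\Phi\,d\sigma\ge-A\big(\partial_{ee}U(x_0)+\Lambda^{-1}+C\sqrt r\big).\tag{3.12}$$

Sum (3.11) and (3.12) over an orthonormal basis. Using $|\nabla^2\bar a(x_0)|\le CA/r^2$ and $K\le CA$, we find $J\le CA/r^2+Cr^{-1}\sqrt{AJ}$. Hence $J\le CA/r^2$. Now (3.10) improves the error bound to

$$|\mathcal E|\le CA\,(h^{1/2}r^{-5/2}+hr^{-3})\le CAr.$$

By Cauchy–Schwarz, $(\partial_e\bar a(x_0))^2\le A\int qa\,w_e^2$. Therefore

$$A\,\partial_{ee}\log\bar a(x_0)\ge\partial_{ee}\bar a(x_0)-\int qa\,w_e^2.$$

Together with (3.11) and (3.12), this proves

$$\nabla^2\bar g\succeq-(\Lambda^{-1}+C_1\sqrt r)I\qquad\text{on }\{\bar a\ge h^2\}.$$

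Let $C_0=\exp\|U-\bar U_1\|_\infty$. On $\{\bar a>h^2\}$, the function $\varphi$ is locally a maximum of two convex functions. On $\{\bar a<h/C_0\}$, it equals the second of them. For small $h_0$ these open sets cover $\mathbb R^d$, so $\varphi$ is convex.

Take $\mathcal G=\{\bar a>C_0h\}$. If a cube $Q$ of side $r$ meets $\mathcal G^c$, then $\sigma(Q)\le Cr^dh$, because $\bar a\ge C^{-1}r^{-d}\sigma(Q)$ on $Q$. Covering $B_R$ by such cubes gives $\sigma(\mathcal G^c)\le ChR^d+M_{4d}R^{-4d}$. Choose $R=h^{-1/(2d)}$. ∎

**Lemma 3.6 (Marginals).** We have $\mathcal W(\sigma,\mu)\le C/\Lambda$.

*Proof.* For any $x_0$, with $q=q_0(\cdot-x_0)$,

$$\begin{aligned}(\bar a\nabla\bar g)(x_0)={}&\mathbb E[q(X)\nabla Pg(X)]+\mathbb E[(q(X_h)-q(X))\nabla g(X_h)]\\&+\mathbb E[q(X_h)(\nabla U(x_0)-\nabla U(X_h))].\end{aligned}$$

Note that $|q(X_h)-q(X)|\le(h/r)|G|e^{|G|}q(X_h)$. Apply Cauchy–Schwarz to each term, divide its square by $\bar a(x_0)$, and integrate in $x_0$. This gives

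$$\int\bar a|\nabla\bar g|^2\le C\int|\nabla Pg|^2d\sigma+C\frac{h^2}{r^2}\int a|\nabla g|^2+Cr^2\le\frac C{\Lambda^2},$$

by (3.5) and Lemma 3.4. Conclude using (3.2) and $\mathcal W(\sigma,\bar a)\le Cr$. ∎

The particles feel the force $\nabla\Phi$, whereas $\varphi$ is built from $\bar w$. It remains to exclude oscillations of $\nabla\Phi$ below the scale $r$. These could assign very different partners to neighboring particles.

**Proposition 3.7 (No oscillation).** We have $\int|\nabla\Phi-\bar w|\,d\sigma\le Ch^{1/70}$.

*Proof.* **Step 1: the particles are evenly spread below the bandwidth.** Let $\tilde a=P_{\varepsilon/2}\sigma$ and $\xi\sim\mathcal N(0,\frac\varepsilon2I)$, so that $a(u)=\mathbb E\,\tilde a(u+\xi)$. Define

$$\Omega(u)=\mathbb E\big[\,2|\xi||\nabla\tilde a(u+\xi)|+|\tilde a(u+\xi)-a(u)|\,\big].$$

By (3.8), $\|\nabla a\|_1\le C$. Apply Lemma 3.2 to $m=h\nabla P_{\varepsilon/6}\sigma$, whose norm is bounded, with $s=\varepsilon/3$, $T=5\varepsilon/6$ and $\theta=1/3$. We obtain

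$$\|\Omega\|_1\le Ch\|\nabla\tilde a\|_1\le Ch^{1/3}.$$

The second term in $\Omega$ is at most $2a$. For the first, apply Jensen's inequality with the probability weights $\tilde a(u+\xi)/a(u)$, and then (3.4) for $\tilde a$. This gives $\int\Omega^4/a^3\le C$. By Hölder's inequality,

$$\int\frac{\Omega^2}a\le\Big(\int\Omega\Big)^{2/3}\Big(\int\frac{\Omega^4}{a^3}\Big)^{1/3}\le Ch^{2/9}.\tag{3.13}$$

**Step 2: comparison of the scales $h$ and $r$.** Let $\omega\in C^1$ be bounded with bounded gradient. The identity

$$\eta(u-x)\,\eta(u'-x)=\eta_{2\varepsilon}(u'-u)\,\eta_{\varepsilon/2}\Big(\frac{u+u'}2-x\Big)$$

gives $P\big((P\omega)\sigma\big)(u)=\mathbb E[\tilde a(u+\xi)\,\omega(u+2\xi)]$. Differentiating,

$$\partial_jP\big((P\omega)\sigma\big)=\omega\,\partial_ja+a\,P_{2\varepsilon}\partial_j\omega+R_j,\qquad|R_j|\le\|\nabla\omega\|_\infty\,\Omega.$$

Multiply by $w$ and integrate. The left side becomes $-\int P\omega\;\partial_j\nabla\Phi\,d\sigma$. With $v=P_{2\varepsilon}\nabla a$, the bounds (3.8) and (3.13) therefore yield

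$$\Big|\int v\,\partial_j\omega\Big|\le C\|\omega\|_\infty+Ch^{1/9}\|\nabla\omega\|_\infty.$$

Take $\omega=P_s\chi$ and $\omega=\partial_jP_s\chi$ with $|\chi|\le1$. By duality,

$$\|\nabla P_sv\|_1\le C(1+h^{1/9}s^{-1/2}),\qquad\|\Delta P_sv\|_1\le C(s^{-1/2}+h^{1/9}s^{-1}).$$

Integrate the second bound over $s\in[\varepsilon,r^2]$, and use the first at $s=r^2$. This gives

$$\|P_\varepsilon v-P_{r^2}v\|_1+\|P_{r^2}v-q_0*P_{r^2}v\|_1\le C\big(r+h^{1/9}\log(1/h)\big)\le Ch^{1/10}.$$

It follows that $\|P_{3\varepsilon}(\nabla a-\nabla\bar a)\|_1=\|P_\varepsilon v-q_0*P_\varepsilon v\|_1\le Ch^{1/10}$. A second use of Lemma 3.2, with $\theta=1/7$, gives

$$\|P_{\varepsilon/2}(\nabla a-\nabla\bar a)\|_1\le Ch^{1/70}.\tag{3.14}$$

**Step 3: return to the particles.** The squared Hellinger distance and the Fisher information are convex. Hence (3.8) implies

$$\int(\sqrt a-\sqrt{\bar a})^2\le Cr^2,\qquad\int\bar a|\bar w|^2\le C.$$

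Since $|\bar w|\le1/r$, we obtain $\int a|\bar w|^2\le C$. Cauchy–Schwarz then gives $\|(a-\bar a)\bar w\|_1\le Cr$.

Put $f=w-\bar w$. Then $\int a|f|^2\le C$ and $af=\nabla a-\nabla\bar a+(\bar a-a)\bar w$. By Jensen's inequality, the definition of $\Omega$, (3.13) and (3.14),

$$\int|Pf|\,d\sigma\le\int\tilde a\,|P_{\varepsilon/2}f|\le\|P_{\varepsilon/2}(af)\|_1+\int|f|\,\Omega\le Ch^{1/70}.$$

Finally, $\nabla\Phi-\bar w=Pf+(P\bar w-\bar w)$, and $|P\bar w-\bar w|\le Ch/r^2$. ∎

### 3.4 Optimality of Stable Configurations

**Theorem 3.8 (Stable configurations are nearly optimal).** Let $1\le\Lambda\le h^{-\kappa}$, and let $\rho$ be the empirical measure of a configuration that is stable for $\Lambda$.

**(a)** There is a plan $\hat\rho$, supported on the graph of $\partial\varphi$ and hence optimal between its own marginals, with $\mathcal W(\rho,\hat\rho)\le Ch^\kappa$.

**(b)** The marginals and cost satisfy

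$$\mathcal W(\rho_1,\mu)+\mathcal W(\rho_2,\nu)+\Big|\int c\,d\rho-c^*\Big|\le\frac C\Lambda.$$

**(c)** As $\Lambda\to\infty$, $\mathcal W(\rho,\rho^*)\to0$ uniformly over such configurations. If $\mu$ and $\nu$ are strongly log-concave, then $\mathcal W(\rho,\rho^*)\le C/\Lambda$.

*Proof.* Put $\alpha=\Lambda h^{1/70}\le h^{3\kappa}$. By (3.5), (3.9), Proposition 3.7 and the moment bounds,

$$\int_{\mathcal G\times\mathbb R^d}|y-\nabla\varphi(x)|\,d\rho\le C\alpha.$$

Call an index $i$ good if $x_i\in\mathcal G$ and $|y_i-\nabla\varphi(x_i)|\le1$. The other indices form a fraction at most $C\alpha$. For small $h_0$, Markov's inequality provides a good index $j$ with $|z_j|\le C$.

Move each good particle to $(x_i,\nabla\varphi(x_i))$ and every other particle to $(x_j,\nabla\varphi(x_j))$. The resulting measure satisfies

$$\mathcal W(\rho,\hat\rho)^2\le C\alpha+C\alpha^{2/3}(1+M_6)^{1/3}\le Ch^{2\kappa}.$$

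A plan supported on the subdifferential of a convex function is optimal [15]. This proves (a).

Lemma 3.6 gives the marginal bounds in (b). Since $h^\kappa\le1/\Lambda$, they also hold for $\hat\rho$. The cost bound follows from (a) and $\int c\,d\hat\rho=\frac12\mathcal W(\hat\rho_1,\hat\rho_2)^2$.

The first claim in (c) follows from stability of optimal plans under convergence of the marginals [15, Theorem 5.20] and uniqueness of $\rho^*$.

For the second claim, Caffarelli's contraction theorem [17] shows that the optimal map $T=\nabla\phi$ and its inverse are Lipschitz. We use a standard stability argument (see [18]). The function $B(x,y)=\phi(x)+\phi^*(y)-x\cdot y$ is comparable to $|y-T(x)|^2$, and $\hat\rho$ minimizes $\int B$ among plans with its marginals. Gluing $\rho^*$ to optimal couplings of $(\mu,\hat\rho_1)$ and $(\nu,\hat\rho_2)$ gives a competitor with $\int B\le C/\Lambda^2$. Hence $\int|y-T(x)|^2d\hat\rho\le C/\Lambda^2$. Since $T$ is Lipschitz and $\mathcal W(\hat\rho_1,\mu)\le C/\Lambda$, the claim follows. ∎

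The order $1/\Lambda$ is sharp. For $\mu=\mathcal N(0,I)$ and $\nu=\mathcal N(m,I)$, averaging (3.5) and its counterpart shows that $\rho_1$ has mean $m/(\Lambda+2)+O(h)$.

**Theorem 3.9 (Selection of the best response).** Fix $\Lambda\ge1$. Let $\rho^n$ be empirical measures of stable configurations, with parameters satisfying Assumption 2 and $h_n\to0$. Then $\rho^n$ converges in $\mathcal W$ to $b[\Lambda]$, the unique minimizer of $E(\cdot,\Lambda)$ on $\mathcal P_2$.

*Proof.* By Lemma 3.4, any subsequence has a further subsequence converging in $\mathcal W$ to some $\rho$. The densities $\bar a_n$ are bounded in $W^{1,1}$, so we may assume that they converge to $\rho_1$ locally in $L^1$ and almost everywhere. The convex functions (3.9) then converge almost everywhere to

$$\varphi_\infty=\tfrac12|x|^2+\Lambda\log(\rho_1/\mu).$$

This limit is below $+\infty$ almost everywhere, and it is finite on a set of positive measure. Convexity makes the sequence locally bounded, first above and then below. Thus $\varphi_\infty$ is a finite convex function, the convergence is locally uniform, and $\rho_1>0$. By Theorem 3.8(a), $y\in\partial\varphi_\infty(x)$ on the support of $\rho$.

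Symmetrically, $\psi_\infty=\frac12|y|^2+\Lambda\log(\rho_2/\nu)$ is finite and convex, and $x\in\partial\psi_\infty(y)$ on the support. Since $\rho_2>0$, the conjugate $\varphi_\infty^*$ is finite everywhere and $\nabla\varphi_\infty^*=\nabla\psi_\infty$ almost everywhere. Hence $\psi_\infty=\varphi_\infty^*+k$ for a constant $k$.

The function $F=\varphi_\infty(x)+\psi_\infty(y)-x\cdot y$ therefore satisfies $F\ge k$, with equality on the support of $\rho$. For every $\rho'\in\mathcal P_2$,

$$E(\rho',\Lambda)=\int F\,d\rho'+\Lambda\,\mathrm{KL}(\rho_1'|\rho_1)+\Lambda\,\mathrm{KL}(\rho_2'|\rho_2)\ge k=E(\rho,\Lambda).$$

Equality forces $\rho_1'=\rho_1$ and $y=\nabla\varphi_\infty(x)$ almost surely under $\rho'$, so $\rho'=\rho$. ∎

Stable configurations exist because $E_N$ is coercive, by (3.2). Passing to the limit, Theorem 3.8(b) and (c) also hold for $b[\Lambda]$.

### 3.5 Long-Time Behavior

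**Theorem 3.10 (Global convergence).** Let Assumptions 1 and 2 hold with $\tau>0$. Fix any $\beta>0$ and $\Lambda(0)\in(0,\bar\Lambda]$. Every solution of (2.1) is global and converges. For Lebesgue-almost every initial configuration, the limit is stable for $\bar\Lambda$, so Theorems 3.8 and 3.9 apply to its empirical measure $\rho^\infty$.

In particular, for $N$ large, $h=N^{-1/(d+5)}$ and $\bar\Lambda=h^{-\kappa}$,

$$\mathcal W(\rho^\infty_1,\mu)+\mathcal W(\rho^\infty_2,\nu)+\Big|\int c\,d\rho^\infty-c^*\Big|\le CN^{-\kappa/(d+5)},$$

and $\rho^\infty\to\rho^*$ as $N\to\infty$. For strongly log-concave inputs, $\mathcal W(\rho^\infty,\rho^*)$ obeys the same bound. The constant does not depend on $\beta$ or the initial data.

*Proof.* We first show that $V_N$ is real analytic. Write

$$\mathrm{KL}_\tau(a|\mu)=\int\mu\,\Theta(a/\mu),\qquad\Theta(p)=(p+\tau)\log\frac{p+\tau}{1+\tau}.$$

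The function $\Theta$ is holomorphic for $\operatorname{Re}p>-\tau$. Since $U(u)\le C(1+|u|^2)$ and $h\le h_0$, the ratio $a(u)/\mu(u)$ tends to zero as $|u|\to\infty$, uniformly for $(x_i)$ in bounded subsets of $\mathbb C^{dN}$. In a complex neighborhood of any real configuration, this ratio is therefore bounded and has real part above $-\tau/2$, uniformly in $u$. Analyticity follows.

The same decay shows that $a\ne\mu$, so $V_N>0$. Since $V_N$ is coercive, $\inf V_N>0$. Along (2.1),

$$\frac d{dt}\frac{E_N}\Lambda=-\frac N{\beta\Lambda}|\nabla_{\mathbf z}E_N|^2-\frac{\dot\Lambda}{\Lambda^2}\int c\,d\rho\le0.\tag{3.15}$$

Thus trajectories are bounded, and $\Lambda$ reaches $\bar\Lambda$ in finite time.

Until then we may use $\Lambda$ as the independent variable:

$$\frac{d\mathbf z}{d\Lambda}=-\frac{N\nabla_{\mathbf z}E_N(\mathbf z,\Lambda)}{\beta V_N(\mathbf z)}.\tag{3.16}$$

This field is smooth. It has at most linear growth in $\mathbf z$, because $|\nabla Pg_\tau(x_i)|\le C(\sqrt N/h+1+|x_i|)$ by (3.4). Its solution map $S$ from $\Lambda(0)$ to $\bar\Lambda$ is therefore a diffeomorphism of $\mathbb R^{2dN}$.

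Afterwards, (2.1) is the gradient flow of the analytic function $E_N(\cdot,\bar\Lambda)$. By Łojasiewicz's theorem [19], each bounded trajectory converges to a critical point.

We now use [20, Theorem 2]. For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map of the gradient flow, whose derivative at a critical point is $\exp(-N\nabla^2E_N/\beta)$. Almost every trajectory then has a limit with positive semidefinite Hessian, and such a limit is stable. Finally, $S^{-1}$ maps null sets to null sets. ∎

Every measure with $N$ atoms is at distance at least $C^{-1}N^{-1/d}$ from $\mu$. An exponent of order $1/d$ is therefore unavoidable.

## 4 Numeric Implementation

**Discrete time and noise.** The experiments in [1] add Gaussian noise to each particle update. Noise removes the exceptional set and gives an iteration bound.

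**Corollary 4.1 (Iteration count).** Let $\tau=0$ and $\delta\in(0,1)$. From any configuration $\mathbf z^0$, run gradient descent on $E_N(\cdot,\bar\Lambda)$ with independent Gaussian perturbations, choosing the step size and noise level as in [21]. With probability at least $1-\delta$, an iterate is stable, and so satisfies Theorem 3.8, within

$$\tilde O\big(N^{17}(1+E_N(\mathbf z^0,\bar\Lambda))\big)$$

steps. Here $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

*Proof.* The main theorem on perturbed gradient descent in [21] states the following. If $f\ge0$ has $\ell$-Lipschitz gradient and Hessian, then with probability at least $1-\delta$ the method visits a point with $|\nabla f|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{\ell\epsilon}\,I$ within $\tilde O(\ell f(\mathbf z^0)/\epsilon^2)$ steps.

Consider derivatives with respect to the particle positions. A partial derivative of $\int a\log a$ of order at most three is a sum of terms of the forms $\int(1+\log a)\,\partial^ka$ and $\int a\prod_j(\partial^{k_j}a/a)$. Each nonzero $\partial^ka$ is a derivative of a single term $\eta(\cdot-x_i)/N$, and $\eta(\cdot-x_i)/N\le a\le\eta(0)$. By Hölder's inequality, these terms are at most $Ch^{-3}\log N$. The cost and potential terms have second and third derivatives at most $C\bar\Lambda$.

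We may thus take $\ell=N^3$ and $\epsilon=N^{-7}$. Both $\epsilon$ and $\sqrt{\ell\epsilon}$ are then at most $h/N$. ∎

Stability can be checked from the gradient and the diagonal blocks of the Hessian, so it also serves as a stopping criterion.

**The cap is necessary.** With finitely many particles the penalty stays positive, so an uncapped weight tends to infinity. It can then lock in any pairing.

**Proposition 4.2.** Fix $N$ and $h\le h_0$. Let $(x_i^*)$ and $(y_i^*)$ be strict local minimizers of $\mathrm{KL}(P\rho_1|\mu)$ and $\mathrm{KL}(P\rho_2|\nu)$. Pair them by any permutation to form $\mathbf z^*$, and let $\mathcal B$ be a sufficiently small open ball around $\mathbf z^*$. For all small $\tau>0$ and all $\beta,\Lambda(0)>0$, there is a nonempty open set of initial configurations whose trajectories under (2.1) with $\bar\Lambda=\infty$ eventually remain in $\mathcal B$.

*Proof.* We have $V_N(\mathbf z^*)<\min_{\partial\mathcal B}V_N$ for $\tau=0$, and hence for small $\tau$. For $\Lambda_1>\Lambda(0)$ large, the set

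$$\Big\{\mathbf z\in\mathcal B:\ E_N(\mathbf z,\Lambda_1)/\Lambda_1<\min_{\partial\mathcal B}V_N\Big\}$$

is open and nonempty. By (3.15) and $V_N\le E_N/\Lambda$, a trajectory that lies in it when $\Lambda=\Lambda_1$ never leaves $\mathcal B$. Pull this set back by the flow of (3.16). ∎

Such minimizers exist after an arbitrarily small $C^3$ perturbation of the potentials. Indeed, the map

$$\chi\mapsto\min_{(x_i)}\Big[\mathrm{KL}(P\rho_1|\mu)+\int\chi\,P\rho_1\Big]$$

is concave and continuous on $C_0^3(\mathbb R^d)$. By Mazur's theorem it is Gâteaux differentiable on a dense set. At those points the minimizing $\rho_1$ is unique, so the minimizing configurations are isolated. Some permutation costs at least as much as the product of the two empirical marginals. The uncapped flow can therefore stay far from $\rho^*$ for a set of initial data of positive measure.

**Targets given by samples.** One may freeze the $y_i$ at arbitrary data points, drop the second penalty, and move only the $x_i$. In Lemma 3.4, use $(x-y)\cdot\zeta(x)\ge-|y|^p$ in place of monotonicity. The proofs of Theorem 3.8(a) and (b), and of almost-everywhere convergence to a stable configuration, are otherwise unchanged. The target $\nu$ becomes the empirical measure of the data, and the constants depend on it only through its moment of order $\max\{6,4d\}$.

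**Limitations.** Our results concern the quadratic cost, the forward KL divergence, and exact gradients of the Gaussian-smoothed energy. They do not cover the histogram estimator of [1] or the non-variational kernel estimator of [2]. We have not optimized $\kappa$ or the exponent in Corollary 4.1. The bounds establish polynomial dependence and are too conservative to guide parameter choices in practice.

## References

[1] L. Conger, F. Hoffmann, R. Baptista, E. Mazumdar. Computing optimal transport plans via min-max gradient flows. arXiv:2504.16890, 2025.

[2] S. Liu, H. Sun, H. Zha. Approximating the optimal transport plan via particle-evolving method. arXiv:2105.06088, 2021.

[3] H. Q. Nguyen, T. T. Nguyen. On global stability of optimal rearrangement maps. arXiv:1901.02964, 2019.

[4] G. Conforti, D. Lacker, S. Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.

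[5] Q. Feng, N. Sauldubois, X. Zhang. Initialization stability and convergence of projected Langevin dynamics. arXiv:2610.35369, 2026.

[6] C. Cancès, D. Matthes, I. Medina, B. Schmitzer. Continuum of coupled Wasserstein gradient flows. arXiv:2411.13969, 2024.

[7] T. Dumont, T. Lacombe, F.-X. Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.

[8] J. A. Carrillo, K. Craig, F. S. Patacchini. A blob method for diffusion. *Calc. Var. Partial Differential Equations* 58, 2019.

[9] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

[10] K. Craig, K. Elamvazhuthi, H. Lee. A blob method for mean field control with terminal constraints. *ESAIM Control Optim. Calc. Var.*, 2025.

[11] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

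[12] A. Alfonsi, R. Coyaud, V. Ehrlacher. Constrained overdamped Langevin dynamics for symmetric multimarginal optimal transportation. *Math. Models Methods Appl. Sci.* 32, 2022.

[13] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

[14] S. Boufadène, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[16] S. G. Krein, O. I. Prozorovskaya. Analytic semigroups and incorrect problems for evolutionary equations. *Dokl. Akad. Nauk SSSR* 133, 1960.

[17] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[18] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.

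[19] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[21] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. *J. ACM* 68, 2021.
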